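# Non-Local Means as a Bounded Denoiser: Sharp Constants and Sinkhorn–Knopp Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play ADMM with continuation converges for *bounded denoisers*, whose mean squared change to any image is at most $C\sigma^2$. The constant $C$ controls the error bounds of the algorithm and must not depend on the image size. Its best value appears to be unknown even for non-local means, the standard example of an expansive denoiser.

In this paper, we determine this constant. For doubly stochastic weights it is exactly $3-2\sqrt2$, for every patch size. For row-normalized weights on $d$-pixel patches it is $(\ln\frac43+o(1))\,d$, and it falls to $1.652\ldots+o(1)$ when overlapping patch estimates are averaged. We also show that about $d^2$ Sinkhorn–Knopp sweeps are necessary, and up to logarithmic factors sufficient, to remove the dependence on $d$. A non-iterative symmetrization attains the bound $3-2\sqrt2$ in one pass.

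## I. Introduction

### A. Plug-and-Play ADMM and Bounded Denoisers

Plug-and-Play ADMM [1] restores an image $x\in\mathbb R^n$ by alternating between a data term $f$ and a denoiser $\mathcal D_\sigma$. In the version of Chan, Wang and Elgendy [2], the penalty $\rho_j$ grows and $\sigma_j=\sqrt{\lambda/\rho_j}$:

$$
\begin{aligned}
x^{(j+1)}&=\operatorname*{argmin}_x\ f(x)+\tfrac{\rho_j}{2}\|x-v^{(j)}+u^{(j)}\|^2,\\
v^{(j+1)}&=\mathcal D_{\sigma_j}(x^{(j+1)}+u^{(j)}),\\
u^{(j+1)}&=u^{(j)}+x^{(j+1)}-v^{(j+1)}.
\end{aligned}\tag{1}
$$

Their convergence theorem, whose proof was completed in [3], assumes that the denoiser is *bounded*:

$$
\|\mathcal D_\sigma(x)-x\|^2/n\le C\sigma^2\qquad\text{for all }x,\ n,\ \sigma. \tag{2}
$$

### B. Non-Local Means

Consider an $N\times N$ image with periodic boundary, so that $n=N^2$. Let $P$ be the centered $r\times r$ square of offsets, with $r<N$ odd, and put $d=r^2$. The patch at pixel $i$ is $p_i=(x_{i+o})_{o\in P}$. Non-local means (NLM) [4] uses the kernel

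$$
K_{ij}=\exp\{-\|p_i-p_j\|^2/(2\sigma^2)\}.
$$

Sinkhorn–Knopp balancing [5] starts from $b_0=\mathbf 1$ and sets, with entrywise division,

$$
a_k=\frac1{Kb_k},\qquad b_{k+1}=\frac1{Ka_k},\qquad W_k=\operatorname{diag}(a_k)\,K\operatorname{diag}(b_k). \tag{3}
$$

Every $W_k$ has unit row sums. The matrix $W_0$ is the ordinary NLM weight matrix, and $W_k$ results from $k$ further sweeps. The limit $W_\infty=\operatorname{diag}(s)K\operatorname{diag}(s)$ is doubly stochastic. A weight matrix $W$ defines a *pixelwise* and a *patchwise* denoiser:

$$
\mathcal D_\sigma(x)=Wx,\qquad
[\bar{\mathcal D}_\sigma(x)]_l=\frac1d\sum_{o\in P}\sum_jW_{l-o,j}\,x_{j+o}.
$$

Throughout the paper, $W$ is recomputed from the input $x$.

### C. Challenges of Verifying Boundedness

Appendix A of [2] shows that the pixelwise denoiser with $W_\infty$ is expansive, and uses it to motivate the continuation scheme. However, (2) is not verified there, and [3] remarks that (2) is hard to check even for simple denoisers. The elementary estimate for $W_0$ is $C\le2\ln n$, which grows with the image. We therefore ask:

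1. What is the smallest constant in (2) for the denoiser of [2, Appendix A]?
2. Does balancing matter, or is ordinary NLM equally good?
3. How many sweeps are needed to obtain the benefit?

### D. Related Works

Symmetrized filters were studied by Milanfar [6] and by Chan, Zickler and Lu [7]. Sreehari et al. [8] proposed a one-pass symmetrization for Plug-and-Play. The convergence analyses for kernel denoisers in [8], [9] freeze the weights and do not address (2).

For $W_0$, a bound independent of $n$ follows from the covering lemma of kernel regression [10]. Similar integrated estimates, with constants depending on the dimension, were recently used for Gaussian attention [11]. Our contribution for $W_0$ is the sharp dependence on $d$.

The matrix $W_\infty$ is an entropic transport plan from the patch distribution to itself. Positive definiteness of the kernel was exploited in this setting by Feydy et al. [12]. The displacement of the associated barycentric map has been bounded through the Fisher information [13], [14], which is infinite for an empirical distribution.

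The rates for Sinkhorn–Knopp in [15]–[18] involve the matrix size, the range of the cost, or moments of the marginals. Our rate involves only $d$. Its proof uses the descent argument of [15], [16] and Davies's exponential tilting method [19].

### E. Contributions

We answer the three questions. The optimal constants are as follows, with $o(1)$ referring to $d\to\infty$.

| Weights | Pixelwise | Patchwise |
|---|---|---|
| Doubly stochastic | $3-2\sqrt2$ | $3-2\sqrt2$ |
| Row-normalized | $(\ln\frac43+o(1))\,d$ | $1.652\ldots+o(1)$ |

Between the two rows, the pixelwise constant after $k$ sweeps has order $\min\{d,\,d^2/k\}$ for $1\le k\le d^2$, up to logarithmic factors.

Section II states the results and Section III applies them. The proofs are in the appendices.

## II. Boundedness of Non-Local Means

**Definition 1** (Optimal Constants). For $k\in\{0,1,\ldots,\infty\}$, let $C_k(d)$ and $\bar C_k(d)$ be the smallest constants in (2) for the pixelwise and patchwise denoisers with weights $W_k$.

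Both denoisers commute with adding a constant to $x$ and with rescaling $x$ and $\sigma$ together. Restricting to $x\in[0,1]^n$ therefore does not change these constants.

### A. Symmetric Weights

**Theorem 1** (Sharp Constant for Symmetric Weights). *For every patch size,*

$$
C_\infty(d)=\bar C_\infty(d)=3-2\sqrt2\approx0.172 .
$$

*More generally, let $\Lambda$ be positive semidefinite with nonnegative entries, and let $s\ge0$. Suppose that $S=\operatorname{diag}(s)(\Lambda\circ K)\operatorname{diag}(s)$ satisfies $S\mathbf 1\le\mathbf 1$, where $\circ$ is the entrywise product. Then both denoisers with weights*

$$
W=S+\operatorname{diag}(\mathbf 1-S\mathbf 1)
$$

*satisfy (2) with $C=3-2\sqrt2$.*

*Proof.* See Appendix A.

The constant is approached by white Gaussian noise of variance $\sigma^2/2$.

**Remark 1** (One-Pass Symmetrization). The matrix $\Lambda$ can be a tent-shaped search window, and $s$ may depend on $x$ in any way. For instance, scale $\Lambda\circ K$ on both sides by the inverse square roots of its row sums, divide by the largest new row sum, and correct the diagonal. This is the rule of [8], with a rescaling that keeps the correction nonnegative.

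### B. Row-Normalized Weights

Define

$$
c_*=\min_{1/2<t<1}\frac{-\ln(1-t^2)}{2t-1}=1.652\ldots
$$

**Theorem 2** (Sharp Constants for Ordinary NLM).

*(a) $C_0(d)\le d\ln\frac43+\ln4$, and $C_0(d)/d\to\ln\frac43$ as $d\to\infty$.*

*(b) $\bar C_0(d)\le c_*$, and $\bar C_0(d)\to c_*$ as $d\to\infty$.*

*Proof.* See Appendix B.

Intuitively, many copies of one smooth patch can outweigh all the neighbors of a textured patch, even when its center pixel is off by order $\sigma\sqrt d$. Column normalization limits how much weight such a patch can collect.

**Remark 2** (Search Windows). With a square search window of any size, the upper bounds become $d\ln\frac43+\ln64$ and $c_*+6/d$. See the end of Appendix B.

### C. Finitely Many Sweeps

**Theorem 3** (Number of Sweeps). *There are absolute constants $c,c',d_0>0$ such that, for all $d$ and all $k\ge1$,*

$$
C_k(d)\le\ln4+\min\Big\{d\ln\tfrac43+2d\ln(2k+1),\ \ c'\,\frac{d^2\ln^2(dk+1)}{k}\Big\},
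$$

*and, for $d\ge d_0$ and $1\le k\le d^2$,*

$$
C_k(d)\ge c\min\{d,\ d^2/k\}.
$$

*Proof.* See Appendix C.

Thus every truncation gives a bounded denoiser, but the first $d$ sweeps do not remove the linear growth in $d$. A constant independent of $d$ requires $\Omega(d^2)$ sweeps, and $O(d^2\ln^2d)$ sweeps suffice.

**Remark 3** (A Scale-Free Rate). The proof shows that the column sums of $W_k$ have mean absolute error $O(d\ln(dk+1)/k)$. This holds for any finite set of points in $\mathbb R^d$ and any bandwidth.

**Remark 4** (Scope). The lower bounds are worst-case statements and use very large images. If $2\sigma^2$ in the kernel is replaced by $2d\sigma^2$, every constant is multiplied by $d$.

## III. Applications

### A. Application 1: Error Bounds for Plug-and-Play ADMM

Let $\rho_j=\gamma^j\rho_0$ with $\gamma>1$, and suppose that $\|\nabla f\|/\sqrt n\le L$ at the iterates. As in [2, Lemma 1], (1) and (2) give

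$$
v^{(j+1)}-v^{(j)}=-\nabla f(x^{(j+1)})/\rho_j-u^{(j+1)},\qquad \|u^{(j+1)}\|/\sqrt n\le\sqrt{C\lambda/\rho_j}.
$$

Summing, we find that $v^{(j)}$ converges to some $v^*$ with

$$
\frac{\|v^{(j)}-v^*\|}{\sqrt n}\le\frac{L}{(1-\gamma^{-1})\rho_j}+\frac{\sqrt{C\lambda/\rho_j}}{1-\gamma^{-1/2}} .
$$

For the denoiser of [2, Appendix A], we can take $\sqrt C=\sqrt2-1$. The bound then holds for all image and patch sizes, without freezing the weights.

### B. Application 2: Choice of the Bandwidth

Let $y=x+e$ be a noisy image. For every filter in Theorem 1,

$$
\|\mathcal D_\sigma(y)-x\|\ge\|e\|-(\sqrt2-1)\sigma\sqrt n .
$$

Removing the noise completely therefore requires $\sigma$ to be at least $1+\sqrt2$ times its root mean square, however self-similar $x$ is.

## IV. Conclusion

We showed that non-local means is a bounded denoiser under row normalization, full balancing, and every truncation in between. Symmetric weights give the sharp constant $3-2\sqrt2$. Alternating normalization needs about $d^2$ sweeps to reach a constant independent of $d$, whereas direct symmetrization needs one pass. The logarithmic gap in Theorem 3 remains open.

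## Appendix A: Proof of Theorem 1

In all appendices we take $\sigma=1$. We write $\langle\cdot\rangle$ for the average over pixels and $K(p,p')=e^{-\|p-p'\|^2/2}$.

Given $W$, draw a pixel $I$ uniformly and draw $J$ from row $I$ of $W$. Put $Z=p_J-p_I$ and $m(i)=\mathbb E[Z\mid I=i]$. Their coordinates are $Z_o$ and $m_o$, with $o=0$ the center. The pixelwise residual is $m_0$, and the patchwise residual at $l$ is $\frac1d\sum_om_o(l-o)$. Hence

$$
\frac{\|\mathcal D x-x\|^2}n=\langle m_0^2\rangle\le\mathbb EZ_0^2,\qquad
\frac{\|\bar{\mathcal D}x-x\|^2}n\le\frac{\langle\|m\|^2\rangle}d\le\frac{\mathbb E\|Z\|^2}d, \tag{4}
$$

$$
\frac{x^T(x-\mathcal Dx)}n=-\mathbb E[x_IZ_0],\qquad
\frac{x^T(x-\bar{\mathcal D}x)}n=-\frac{\mathbb E[p_I^TZ]}d. \tag{5}
$$

**Upper bound.** Fix $o$. Let $\xi_i=x_{i+o}$ and $\mathcal L=\mathrm{Id}-W=\operatorname{diag}(S\mathbf 1)-S$. Then $m_o=-\mathcal L\xi$, and $\mathcal L\succeq0$ because it is a graph Laplacian. Since $S\mathbf 1\le\mathbf 1$, we also have $\mathbf 1^TS\mathbf 1\le n$ and $S\preceq\mathrm{Id}-\mathcal L$.

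Apply Lemma 1 below with $b=-\beta\mathcal L\xi$ and $\beta=1+\sqrt2$:

$$
\begin{aligned}
n&\ge\xi^T\big[2\mathcal L+2\beta\mathcal L^2-\beta^2\mathcal L^2(\mathrm{Id}-\mathcal L)\big]\xi\\
&=\beta^2\|\mathcal L\xi\|^2+(\sqrt2\,\xi-\beta\mathcal L\xi)^T\mathcal L\,(\sqrt2\,\xi-\beta\mathcal L\xi).
\end{aligned}
$$

The equality uses $2\beta-\beta^2=\beta^2-2\sqrt2\beta$. Thus $\langle m_o^2\rangle\le\beta^{-2}=3-2\sqrt2$ for every $o$, and (4) gives both upper bounds.

**Lower bound.** Draw the pixels independently from $\mathcal N(0,\frac12)$. By the law of large numbers, there is a sequence of realizations with $N\to\infty$ along which $\|x\|^2/n\to\frac12$ and the empirical patch distribution converges weakly to $\mathcal N(0,\frac12\mathrm{Id})$.

We use [20, Theorems 1.3 and 1.4], which imply the following. Two distributions on $\mathbb R^d$ have at most one coupling with a density of the form $a(p)K(p,p')b(p')$ relative to their product, and such couplings converge weakly when their marginals do.

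Under $W_\infty$, the law of $(p_I,p_J)$ has this form. So does the Gaussian coupling with independent coordinate pairs of variance $\frac12$ and correlation $\varrho=\sqrt2-1$, because $2\varrho/(1-\varrho^2)=1$. By lower semicontinuity, $\liminf\mathbb EZ_o^2\ge1-\varrho$ for every $o$.

Since $p_I$ and $p_J$ have the same law, $-\mathbb E[x_{I+o}Z_o]=\frac12\mathbb EZ_o^2$. Both quantities in (5) therefore have lower limit at least $(1-\varrho)/2$. By Cauchy–Schwarz, both optimal constants are at least

$$
\frac{((1-\varrho)/2)^2}{1/2}=3-2\sqrt2. \qquad\blacksquare
$$

**Lemma 1.** *For every $b\in\mathbb R^n$,*

$$
\mathbf 1^TS\mathbf 1-2\xi^T\mathcal L\xi+2b^T\mathcal L\xi+b^TSb\ge0 .
$$

*Proof.* Let $\omega\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^d$ and $y_j=s_j(b_j+\mathrm i\omega_o)e^{\mathrm i\omega^Tp_j}$. Differentiating $\mathbb Ee^{\mathrm i\omega^Tz}=e^{-\|z\|^2/2}$ once and twice in $z_o$ gives

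$$
\mathbb E[y_j\bar y_l]=s_js_lK_{jl}\big[b_jb_l+1-(\xi_j-\xi_l)^2+(\xi_j-\xi_l)(b_j-b_l)\big].
$$

Multiply by $\Lambda_{jl}$ and sum. The left side is nonnegative because $\Lambda\succeq0$. On the right, use $\sum_{j,l}S_{jl}(\xi_j-\xi_l)(b_j-b_l)=2b^T\mathcal L\xi$, and the same identity with $b=\xi$. $\blacksquare$

## Appendix B: Proof of Theorem 2

Put $B=(4/3)^{d/2}$.

**Upper bounds.** The matrix $\operatorname{diag}(\sqrt{a_0})K\operatorname{diag}(\sqrt{a_0})$ is symmetric and similar to $W_0$, so it has norm one. Lemma 2 below therefore applies with $s_i^2=a_0(i)$. Taking $\tau=\frac12$ gives

$$
\sum_ia_0(i)K(p_i,y)\le B\qquad\text{for all }y\in\mathbb R^d. \tag{6}
$$

Hence, for $t\in\mathbb R^d$,

$$
\mathbb Ee^{t^TZ}=\frac{e^{\|t\|^2/2}}n\sum_j\sum_ia_0(i)K(p_i,p_j-t)\le Be^{\|t\|^2/2}. \tag{7}
$$

For any real random variable $Y$,

$$
\mathbb Ee^{\theta Y}\le Qe^{\theta^2/2}\ \text{ for all }\theta\in\mathbb R
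\quad\Longrightarrow\quad\mathbb EY^2\le2\ln(2Q). \tag{8}
$$

Indeed, $z\mapsto\cosh(\theta\sqrt z)$ is convex, so $\frac12e^{\theta\sqrt{\mathbb EY^2}}\le Qe^{\theta^2/2}$, and we take $\theta=\sqrt{\mathbb EY^2}$. Now (4), (7) and (8) give the upper bound in (a).

For $\frac12<t<1$, Lemma 2 with $\tau=1-t$ gives

$$
\mathbb Ee^{(t-1/2)\|Z\|^2}=\frac1n\sum_j\sum_ia_0(i)e^{-(1-t)\|p_i-p_j\|^2}\le(1-t^2)^{-d/2}.
$$

Jensen's inequality and (4) give the upper bound in (b).

**Lower bounds.** Let $\nu_u$ be the uniform distribution on the sphere $\|p\|^2=ud$. It is the patch law of a stationary field: draw an $r\times r$ tile from $\nu_u$ and repeat it periodically.

One coordinate of a uniform unit vector has density proportional to $(1-t^2)^{(d-3)/2}$. By Laplace's method, for $p$ on the sphere,

$$
\int K(p,p')\,d\nu_u(p')=e^{-\frac d2(u+\psi(u))+o(d)},\qquad
\psi(u)=\min_{|t|<1}\big[u(1-2t)-\ln(1-t^2)\big]. \tag{9}
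$$

The definition of $c_*$ gives $\psi(u)>0$ for $0<u<c_*$. Also $\psi(\frac23)=\ln\frac43$, attained at $t=\frac12$.

For (b), fix $0<u<c_*$ and $0<\varepsilon<1$. Use the zero field with probability $\varepsilon$ and the sphere field otherwise. For $p$ on the sphere, the zero patch has weight $\varepsilon e^{-ud/2}$, which exceeds (9) by a factor $e^{\Omega(d)}$. Hence $m(p)=-p+o(1)$, and Lemma 3 gives $\liminf\bar C_0(d)\ge(1-\varepsilon)u$. Let $\varepsilon\to0$ and $u\to c_*$.

For (a), take $u=\frac23$ and $h^2=\zeta d$ with $0<\zeta<\ln\frac43$. Let $e_0$ be the patch with center $1$ and zeros elsewhere. Form a pattern of period $r+1$ whose cell is the block $he_0$, bordered by one row and one column of value $H$. Use a uniform random shift of this pattern with probability $\varepsilon$, and the sphere field otherwise.

Exactly one of the $(r+1)^2$ shifts gives a patch that avoids the border. Letting $H\to\infty$ in Lemma 3, we may work with

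$$
\mu=(1-\varepsilon)\nu_u+\varepsilon(r+1)^{-2}\delta_{he_0}.
$$

By Chebyshev's inequality, a fraction $1-o(1)$ of the sphere satisfies $|e_0^Tp|\le d^{1/4}$. For such $p$, the atom has weight $e^{-\frac d2(u+\zeta)+o(d)}$. This exceeds (9) by a factor $e^{\Omega(d)}$, so $m_0(p)=(1-o(1))h$. Thus $\liminf C_0(d)/d\ge(1-\varepsilon)\zeta$. Let $\varepsilon\to0$ and $\zeta\to\ln\frac43$. $\blacksquare$

**Lemma 2.** *Suppose that $s\ge0$ and $\|\operatorname{diag}(s)K\operatorname{diag}(s)\|\le1$. Then, for $y\in\mathbb R^d$ and $0<\tau\le1$,*

$$
\sum_is_i^2e^{-\tau\|p_i-y\|^2}\le\big(\tau(2-\tau)\big)^{-d/2}.
$$

*Proof.* In $L^2(\mathcal N(0,\mathrm{Id}))$, let $\phi_p(\omega)=e^{\mathrm i\omega^Tp}$. The inner product of $\phi_p$ and $\phi_{p'}$ is $K(p,p')$. Let $A$ map the $i$th coordinate vector to $s_i\phi_{p_i}$. Then $A^*A=\operatorname{diag}(s)K\operatorname{diag}(s)$, so $\|A\|\le1$.

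Let $\Phi=\mathbb E\phi_Y$ with $Y\sim\mathcal N(y,(\tau^{-1}-1)\mathrm{Id})$. Gaussian integration gives

$$
(A^*\Phi)_i=s_i\tau^{d/2}e^{-\tau\|p_i-y\|^2/2},\qquad \|\Phi\|^2=\Big(\frac{\tau}{2-\tau}\Big)^{d/2}.
$$

The claim is the inequality $\|A^*\Phi\|^2\le\|\Phi\|^2$. $\blacksquare$

For a compactly supported finite measure $\mu$ on $\mathbb R^d$, define $a_k$ and $b_k$ by (3), with sums replaced by integrals against $\mu$. Put

$$
m(p)=a_k(p)\int K(p,p')(p'-p)\,b_k(p')\,d\mu(p').
$$

Multiplying $\mu$ by a positive constant does not change $m$.

**Lemma 3.** *Let $k<\infty$. If $\mu$ is the patch law of a bounded stationary field on $\mathbb Z^2$, then*

$$
C_k(d)\ge\int m_0^2\,d\mu,\qquad
\bar C_k(d)\ge\frac{\big(\int p^Tm\,d\mu\big)^2}{d\int\|p\|^2d\mu}.
$$

*The first bound also holds if there are such fields with patch laws $\mu+\mu_H$, up to translation, where $\mu_H$ has finitely many atoms of fixed masses whose distance from $\operatorname{supp}\mu$ tends to infinity as $H\to\infty$.*

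*Proof.* Tile a large image with independent $N'\times N'$ samples of the field. Only a fraction $O(r/N')$ of the patches meet more than one tile. Letting the number of tiles grow, and then $N'$, we obtain uniformly bounded images whose empirical patch laws converge weakly to $\mu$. By induction on $k$, the functions $a_k$, $b_k$ and $m$ converge uniformly on compact sets. The two bounds follow from (4), and from (5) with Cauchy–Schwarz.

For the last statement, translations do not affect $m$. On the support of $\mu+\mu_H$, the function $\int K(\cdot,p')\,d(\mu+\mu_H)(p')$ is bounded below uniformly in $H$. By induction, $a_k$ and $b_k$ lie there between positive constants independent of $H$. On $\operatorname{supp}\mu$, the contribution of $\mu_H$ to every integral therefore vanishes as $H\to\infty$. $\blacksquare$

To prove Remark 2, cover the window around $j$ by four squares, each contained in the window of every one of its pixels. Apply Lemma 2 to each square, using the row sums within that square, which are at most the windowed row sums. Both exponential moment bounds above increase by a factor of at most $4$. The constants follow from (8) and from the minimizer $t\approx0.742$ in the definition of $c_*$.

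## Appendix C: Proof of Theorem 3

Write $W=W_\infty=\operatorname{diag}(s)K\operatorname{diag}(s)$, to which Lemma 2 applies. Let $g_l=b_l/s$, and let $c_l=b_l/b_{l+1}$ be the vector of column sums of $W_l$. Expectations under $W_l$ are written $\mathbb E_l$. The map $b_l\mapsto b_{l+1}$ is order preserving and homogeneous of degree one.

**First upper bound.** Lemma 4 below gives $a_l\le(2l+1)^{d/2}a_0$. As in (7),

$$
\mathbb E_le^{t^TZ}\le(2l+1)^{d/2}B\langle b_l\rangle e^{\|t\|^2/2}\le(2l+1)^dBe^{\|t\|^2/2}.
$$

By (8), $\mathbb E_lZ_o^2\le d\ln\frac43+2d\ln(2l+1)+\ln4$ for every $o$. This proves the first bound. It also gives

$$
\mathbb E_l\|Z\|\le d\sqrt{6k}\qquad(0\le l\le k). \tag{10}
$$

**Second upper bound.** Let $\pi_l=W_l/n$ and $\pi=W/n$, and define

$$
G_l=\mathrm{KL}(\pi\|\pi_l),\qquad F_l=G_l+\mathrm{KL}(\pi_l\|\pi),\qquad\epsilon_l=\langle|c_l-1|\rangle .
$$

Since $\pi_l(i,j)/\pi(i,j)=g_l(j)/(Wg_l)(i)$, we have $F_l=\langle(c_l-1)\ln g_l\rangle$.

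We use two standard facts:

$$
G_l-G_{l+1}\ge\epsilon_l^2/2,\qquad \epsilon_{l+1}\le\epsilon_l. \tag{11}
$$

For the first, $G_l-G_{l+1}=\langle-\ln c_l\rangle+\langle-\ln(a_l/a_{l+1})\rangle$. Both $c_l$ and $a_l/a_{l+1}$ have mean one, so Pinsker's and Jensen's inequalities apply. For the second, normalizing one marginal changes the matrix in entrywise $\ell_1$ norm by exactly that marginal's error. This change bounds the new error in the other marginal.

The main step is to show that, for some $T$ with $1\le T=O(d\ln(dk+1))$,

$$
F_l\le T\epsilon_l+2/k\qquad(0\le l\le k). \tag{12}
$$

The vector $\ln g_l$ need not be small, so we subtract a slowly varying function from it. Put $R=4d^2k^2$ and

$$
M_i=\sum_j\big(1+\|p_i-p_j\|^2/R^2\big)^{-d},\qquad\varphi_i=\tfrac12\ln M_i .
$$

Then $|\varphi_i-\varphi_j|\le\frac d{2R}\|p_i-p_j\|$. By (10),

$$
\langle(c_l-1)\varphi\rangle=\mathbb E_l[\varphi_J-\varphi_I]\le1/k. \tag{13}
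$$

Since $R^2\ge2d$, we have $\sum_jK_{ij}\le M_i$. Cauchy–Schwarz and Lemma 2 give

$$
s_i^{-2}=\Big(\sum_jK_{ij}s_j\Big)^2\le BM_i .
$$

Next, write $(1+z)^{-d}=\mathbb Ee^{-Vz}$, where $V$ has the Gamma distribution of shape $d$. Lemma 2 with $\tau=\min\{1,V/R^2\}$ gives

$$
\langle s^2M\rangle\le1+R^d\,\Gamma(d/2)/\Gamma(d)\le3R^d .
$$

Let $f_l=\ln g_l-\varphi$, so that $e^{f_l}=b_l(s^2M)^{-1/2}$. By the last two displays and Lemma 4,

$$
\langle e^{|f_l|}\rangle\le(2k+1)^{d/2}\big(\sqrt B+\sqrt{3R^d}\big).
$$

We can therefore choose $T$ of the stated order with $Be^{-T}\langle e^{|f_l|}\rangle\le1/k$ for all $l\le k$. Using $|f_l|\le T+e^{|f_l|-T}$ and $|c_l-1|\le B$, we obtain $\langle(c_l-1)f_l\rangle\le T\epsilon_l+1/k$. Adding (13) proves (12).

Now put $\chi_l=G_l-2/k$. By (11) and (12), $\chi_l-\chi_{l+1}\ge\chi_l^2/(2T^2)$ whenever $\chi_l>0$. While the sequence is positive, its reciprocal thus grows by at least $1/(2T^2)$ per step. Hence $\chi_l\le2T^2/l$ for $1\le l\le k$. With $l=\lceil k/2\rceil$, (11) gives

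$$
\frac k2\,\epsilon_k^2\le\sum_{j=l}^k\epsilon_j^2\le2G_l\le\frac{8T^2+4}k .
$$

Therefore $\epsilon_k\le5T/k$, and (12) gives $F_k\le7T^2/k$.

Finally, (14) below shows that $\mathbb E_\infty e^{\theta Z_0}\le e^{\theta^2/2}$. Averaging over $\theta\sim\mathcal N(0,\frac12)$ gives $\mathbb E_\infty e^{Z_0^2/4}\le\sqrt2$. The variational inequality for relative entropy yields

$$
\mathbb E_kZ_0^2\le4\,\mathrm{KL}(\pi_k\|\pi)+\ln4\le28T^2/k+\ln4 .
$$

With (4), this proves the second bound.

**Lower bound.** We construct three classes of patches. Class 1 is drawn to class 3, which requires a large change of the center pixel. Class 2 fills the columns of class 1, so balancing corrects the imbalance only slowly.

Call a site even or odd according to the sum of its coordinates. A patch has $q=(d-1)/2$ odd offsets. Let $w=(\frac{r-1}2,\frac{r-1}2)$ and $h^2=q/10$. Define fields $X=1,2,3$ as follows.

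- Odd sites have independent, equally likely values $\pm\alpha_X$, where $(\alpha_1^2,\alpha_2^2,\alpha_3^2)=(\frac12,\frac85,0)$.
- Even sites have values $H+hy_i$. The bits $y_i$ satisfy $y_{i-w}+y_i+y_{i+w}\equiv\eta_X\pmod2$, where $(\eta_1,\eta_2,\eta_3)=(0,0,1)$. On each line $i+\mathbb Zw$, two consecutive bits are chosen uniformly, independently of everything else.

Shifting by $(1,0)$ with probability $\frac12$ makes each field stationary. Mix the fields in proportions $\theta:1:1$, where

$$
\theta=\min\{1,\ q/(200k)\}.
$$

Patches centered at odd sites recede from those centered at even sites as $H\to\infty$. By Lemma 3, we may keep only the latter, which have total mass $\frac12$.

A line $i+\mathbb Zw$ meets such a patch in at most two sites, except for the line through the offsets $-w,0,w$. The bits of a class $X$ patch are therefore uniform subject to the single constraint $y_{-w}+y_0+y_w\equiv\eta_X$.

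The average of $K(p,p')$ over $p'$ in class $Y$ is the same for every $p$ in class $X$. Up to a common factor, it equals

$$
\kappa_{XY}=\big(e^{-(\alpha_X^2+\alpha_Y^2)/2}\cosh\alpha_X\alpha_Y\big)^q
\left(\frac{3\vartheta+\vartheta^3}{1+3\vartheta^2}\right)^{|\eta_X-\eta_Y|},\qquad\vartheta=e^{-h^2/2}.
$$

Thus (3) reduces to an iteration on three classes with masses $(\theta,1,1)$. To three decimals, the limits of $q^{-1}\ln\kappa_{XY}$ are:

| $XY$ | 11 | 12 | 22 | 13 | 23 | 33 |
|---|---|---|---|---|---|---|
| limit | $-0.380$ | $-0.694$ | $-0.653$ | $-0.300$ | $-0.850$ | $0$ |

Write $\doteq$ for equality up to a factor $1+O(e^{-0.03q})$. Keeping the dominant terms in (3) gives, in turn,

$$
\begin{aligned}
a_0&\doteq\Big(\frac1{\kappa_{13}},\ \frac1{\kappa_{22}},\ 1\Big),&
b_1&\doteq\Big(\frac{\kappa_{22}}{\kappa_{12}},\ 1,\ \frac1{1+\theta}\Big),\\
a_1&\doteq\Big(\frac{1+\theta}{\kappa_{13}},\ \frac1{(1+\theta)\kappa_{22}},\ 1+\theta\Big),&
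\frac{b_2}{b_1}&\doteq\Big(1+\theta,\ 1+\theta,\ \frac1{1+\theta}\Big).
\end{aligned}
$$

The two closest comparisons are $\kappa_{12}\ll\kappa_{22}$ and $\kappa_{11}/\kappa_{13}\ll\kappa_{12}/\kappa_{22}$. Each has an exponent gap above $0.038$.

Since $k\le d^2$, we have $\theta=\Omega(1/d)$. For large $d$ it follows that $e^{-2\theta}b_1\le b_2\le e^{2\theta}b_1$. Order preservation and homogeneity then give

$$
e^{-2\theta k}b_1\le b_k\le e^{2\theta k}b_1 .
$$

After $k$ sweeps, the weight that a class 1 patch assigns to classes 1 and 2 is therefore

$$
O(e^{-0.03q+4\theta k})=O(e^{-0.01q}).
$$

Passing to class 3 flips one or all three of the constrained bits, so it flips the center bit with probability at least $\frac13$. For a given patch, every flip of the center bit changes the center pixel by $h$ in the same direction. Hence $|m_0|\ge h/4$ on class 1 for large $d$. This class has mass at least $\theta/6$, so Lemma 3 gives

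$$
C_k(d)\ge\frac{\theta h^2}{96}=\frac1{960}\min\Big\{q,\ \frac{q^2}{200k}\Big\}.\qquad\blacksquare
$$

**Lemma 4.** *For every $l\ge0$,*

$$
b_l\ge(2l+1)^{-d/2},\qquad\langle b_l\rangle\le(2l+1)^{d/2},\qquad c_l\le B .
$$

*Proof.* By (6), $b_1\ge b_0/B$. Order preservation and homogeneity give $b_{l+1}\ge b_l/B$, which is the last claim. The other claims are trivial for $l=0$, so let $l\ge1$.

Iteration (3) reads $g_{l+1}=1/W(1/Wg_l)$. Jensen's inequality gives $1/(Wg)\le W(1/g)$ for positive $g$. Hence $g_{l+1}\le W^2g_l$ and $1/g_{l+1}\le W^2(1/g_l)$. Since $g_0=1/s$,

$$
g_l\le W^{2l}(1/s),\qquad1/g_l\le W^{2l}s .
$$

Let $A$ be as in Lemma 2, and let $U_t$ be the unitary operator of multiplication by $e^{-\mathrm i\omega^Tt}$. Then

$$
\big(W_{ij}e^{t^T(p_j-p_i)}\big)_{i,j}=e^{\|t\|^2/2}A^*U_tA. \tag{14}
$$

Raise (14) to the power $2l$. Since $\|A\|\le1$ and column $i$ of $A$ has norm $s_i$,

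$$
(W^{2l})_{ij}\,e^{t^T(p_j-p_i)}\le s_is_je^{l\|t\|^2}.
$$

Choosing $t=(p_j-p_i)/(2l)$ gives $(W^{2l})_{ij}\le s_is_je^{-\|p_i-p_j\|^2/(4l)}$. Therefore

$$
\frac1{b_l(i)}\le\sum_js_j^2e^{-\|p_i-p_j\|^2/(4l)},\qquad
\langle b_l\rangle\le\frac1n\sum_j\sum_is_i^2e^{-\|p_i-p_j\|^2/(4l)} .
$$

Apply Lemma 2 with $\tau=1/(4l)$, for which $\tau(2-\tau)\ge1/(2l+1)$. $\blacksquare$
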